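\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}_2(\bR^d)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Particle-wise Stochastic Control Methods for Non-convex Mean-Field Problems:\\ Polynomial Cost at Fixed Regularization}
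\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic control method for optimization over probability measures replaces an objective $G$ by an $N$-particle control problem with a regularization parameter $\eps$. The solution is explicit, but it involves weights on whole clouds of particles, and these collapse exponentially fast in $N$. We show that the collapse can be avoided without convexity. We assume that the particles start from one point, and that $G$ is the sum of a potential energy bounded from below and an interaction whose linear derivative has oscillation at most $K$ and is $K$-Lipschitz in total variation. We analyze a derivative-free sequential Monte Carlo scheme that adds one particle at a time and uses particle-wise weights only. For fixed $\eps$, potential and accuracy, it reproduces the optimally controlled system in total variation with $N^{O(1+(K/\eps)^2)}$ evaluations of $G$. No mixing condition is needed, and phase transitions are allowed. If the regularized objective has finitely many minimizers and grows quadratically away from them, then $N^{2+o(1)}$ evaluations suffice. The general exponent has the optimal order: for $K/\eps\ge 32$ and large $N$, every algorithm needs $N^{\Omega((K/\eps)^2)}$ evaluations in the worst case. As a consequence, at fixed $\eps$ the non-convex mean-field control problem is solved globally at a cost polynomial in the inverse accuracy.
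\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{opt}
\min_{\mu\in\Pcal}G(\mu),
\end{equation}
where $\Pcal$ is the space of probability measures on $\bR^d$ with finite second moment. The functional $G$ may be non-convex, and we can access it only through its values. Qiu \cite{Qiu} proposed a stochastic control method (SCM) that approximates \eqref{opt} by a regularized mean-field control problem, and the latter by a controlled system of $N$ particles. The error analysis in \cite{Qiu} concerns the exact solution of the particle problem. This paper determines how expensive it is to produce that solution.

\subsection{The control problems and their computational cost}

\subsubsection{Stochastic control formulation of problem \eqref{opt}}
Fix $x_0\in\bR^d$ and $\eps>0$, and let $\gamma=\mathcal N(x_0,I_d)$. The regularized mean-field control problem is
\begin{equation}\label{mfc}
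\cV_\eps=\inf_\theta\Big\{G(\mathcal L(X_1))+\frac\eps2\,\E\int_0^1|\theta_t|^2dt\Big\},\qquad X_t=x_0+\int_0^t\theta_s\,ds+W_t ,
\end{equation}
where $W$ is a Brownian motion and $\theta$ is adapted. The least value of $\frac12\E\int_0^1|\theta_t|^2dt$ that gives $X_1$ the law $\mu$ is the relative entropy $\cH(\mu|\gamma)$. It is attained by F\"ollmer's drift $\nabla_x\ln\E[\frac{d\mu}{d\gamma}(x+W_1-W_t)]$; see \cite{Follmer,Lehec}. Hence
\begin{equation}\label{J}
\cV_\eps=\inf_{\mu\in\Pcal}\mathcal J_\eps(\mu),\qquad \mathcal J_\eps(\mu):=G(\mu)+\eps\,\cH(\mu|\gamma).
\end{equation}
For $\by\in(\bR^d)^n$, write $\mu^n_\by=\frac1n\sum_i\delta_{y_i}$ and
\begin{equation}\label{gibbs}
U_n(\by)=\frac n\eps\,G(\mu^n_\by),\qquad Z_n=\int e^{-U_n}d\gamma^{\otimes n},\qquad \pi_n=\frac{e^{-U_n}}{Z_n}\,\gamma^{\otimes n},
\end{equation}
with $U_0=0$ and $Z_0=1$.

In the $N$-particle problem, $N$ processes start at $x_0$ and are driven by independent Brownian motions. One minimizes
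$\E[NG(\mu^N_{\mathbf X_1})+\frac\eps2\sum_i\int_0^1|\theta^i_t|^2dt]$.
By the Cole--Hopf transformation, the value is $v^N_\eps=-\eps\ln Z_N$ and the optimal terminal cloud has law $\pi_N$. Given that cloud, the optimal paths are independent Brownian bridges. Simulating the optimally controlled system is therefore the same task as sampling from the mean-field Gibbs measure $\pi_N$.

\subsubsection{Global weights and particle-wise weights}
The reference algorithm of \cite{Qiu} draws uncontrolled clouds and weights them by $e^{-U_N}$. Except in trivial cases, exponentially many such clouds are needed before one of them is typical for $\pi_N$; see Remark \ref{rmk:collapse}. The experiments in \cite[Section 3.3]{Qiu} instead score one particle against a frozen background $m$, using
\begin{equation}\label{GN}
\mathcal G_n(y;m)=n\,G\Big(\frac1n\delta_y+\frac{n-1}n\,m\Big).
\end{equation}
That replacement is heuristic. Cheung and Qiu \cite{CheungQiu} point out that it gives only a conditional feedback. They restore consistency by averaging over many uncontrolled backgrounds, but their error constant depends on moments of the global weights.

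We use \eqref{GN} sequentially. A population of $S$ clouds grows from $0$ to $N$ particles at the same $\eps$. When a point $y$ joins a cloud with empirical measure $m$, the cloud receives the weight
\begin{equation}\label{weight}
w_n=e^{U_{n-1}-U_n}=\exp\Big(-\frac{\mathcal G_n(y;m)-(n-1)G(m)}\eps\Big),
\end{equation}
and the population is resampled. Algorithm \ref{alg} takes $NS$ evaluations of $G$. A particle never moves once it has been placed.

\begin{algorithm}[H]
\caption{Sequential particle-wise SCM on $\Pcal$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} particles $N$, population size $S$, regularization $\eps$.
\State \textbf{Initialize:} empty clouds $\bY_0^j$ and weights $w_0^j=1$ for $j\le S$; $\widehat Z_0=1$.
\For{$n=1$ to $N$}
\For{$j=1$ to $S$, independently}
\State Draw $l$ with probability proportional to $w_{n-1}^l$, and draw $y\sim\gamma$
\State $\bY_n^j\gets(\bY_{n-1}^l,y)$, \quad $w_n^j\gets\exp\big(U_{n-1}(\bY_{n-1}^l)-U_n(\bY_n^j)\big)$
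\EndFor
\State $\widehat Z_n\gets\widehat Z_{n-1}\cdot\frac1S\sum_jw_n^j$
\EndFor
\State Draw $j$ with probability proportional to $w_N^j$, and set $\bY\gets\bY_N^j$
\State \textbf{Output:} $\bY$, $\widehat Z_N$, and independent Brownian bridges from $x_0$ to each $Y_i$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Main results on the cost of the method}
Write $\langle h,\mu\rangle=\int h\,d\mu$, $\osc h=\sup h-\inf h$, and $\tv{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$.

\begin{ass}\label{ass}
We have $G(\mu)=\langle V,\mu\rangle+F(\mu)$, where $V:\bR^d\to\bR$ is Borel and bounded from below. The Borel functional $F:\Pcal\to\bR$ has a Borel linear derivative $F'(\mu,y)$, meaning that
\[
F(\mu')-F(\mu)=\int_0^1\big\langle F'(\mu+s(\mu'-\mu),\cdot),\,\mu'-\mu\big\rangle\,ds .
\]
For some $K>0$ and all $\mu,\mu'\in\Pcal$,
\[
\osc F'(\mu,\cdot)\le K,\qquad \osc\big(F'(\mu,\cdot)-F'(\mu',\cdot)\big)\le K\,\tv{\mu-\mu'} .
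\]
\end{ass}

Neither convexity nor continuity in the space variable is required. The assumption covers $F(\mu)=\frac12\iint J\,d\mu\,d\mu$ for every bounded symmetric kernel $J$, with $K=4\sup|J|$. It also covers bounded many-body interactions and smooth functions of finitely many bounded features. Unbounded kernels, including those in the examples of \cite{Qiu}, must first be truncated. Set
\begin{equation}\label{constants}
\beta=\frac K\eps,\qquad B=\frac{\sup e^{-V/\eps}}{\int e^{-V/\eps}d\gamma},\qquad \Gamma_N=\max_{0\le n\le N}\frac{Z_nZ_{N-n}}{Z_N}.
\end{equation}
The number $B$ is the expected cost of solving the one-particle problem for $V$ by rejection sampling. It is at most $e^{(\osc V)/\eps}$. It is $O(\eps^{-d/\alpha})$ as $\eps\to0$ if $V$ is $\alpha$-H\"older near a global minimizer. The dimension enters the bounds below only through $K$, $B$ and $\Gamma_N$.

\begin{thm}[Polynomial cost in the number of particles]\label{thm:main}
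Let Assumption \ref{ass} hold, and let $N\ge2$ and $\delta\in(0,1)$. If
\begin{equation}\label{S}
S\ \ge\ \frac{8\,N B\,\Gamma_N}{\delta^2}\Big(\frac{4\log_2(2N)}{\delta}\Big)^{49\beta},
\end{equation}
then the output of Algorithm \ref{alg} satisfies
\[
\tv{\mathcal L(\bY)-\pi_N}\le\delta,\qquad \E\big|\widehat Z_N/Z_N-1\big|\le2\delta .
\]
The law of the output paths is also within $\delta$ of the law of the optimally controlled system. Moreover:
\begin{enumerate}
\item[(a)] For every such $G$, $\Gamma_N\le e^{3\beta/2}(eN)^{5\beta/2+\beta^2/8}$.
\item[(b)] Suppose that $\mathcal J_\eps$ has finitely many minimizers $\mu_1,\dots,\mu_q$ and that, for some $\lambda>0$,
\begin{equation}\label{growth}
\mathcal J_\eps(\mu)-\cV_\eps\ge\eps\lambda\min_{j\le q}\tv{\mu-\mu_j}^2\qquad\text{for all }\mu\in\Pcal .
\end{equation}
Then $\sup_N\Gamma_N<\infty$.
\end{enumerate}
\end{thm}

For fixed $\beta$, $B$ and $\delta$, the number of evaluations is thus at most $N^{2+5\beta/2+\beta^2/8+o(1)}$. For fixed $G$ and $\eps$ satisfying \eqref{growth}, it is at most $N^{2+o(1)}$. Condition \eqref{growth} allows coexisting phases and any number of local minima.

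The second result concerns the mean-field problem itself. For the empirical measure $m$ of $n$ points, the frozen-background control of \cite{Qiu} is
\begin{equation}\label{feedback}
\theta^m(t,x)=\frac{\E\big[e^{-\mathcal G_{n+1}(x+\sqrt{1-t}\,\xi;\,m)/\eps}\,\xi\big]}{\sqrt{1-t}\ \E\big[e^{-\mathcal G_{n+1}(x+\sqrt{1-t}\,\xi;\,m)/\eps}\big]},\qquad \xi\sim\mathcal N(0,I_d).
\end{equation}
With a suitable background, this control is close to globally optimal.

\begin{thm}[Global solution of the mean-field control problem]\label{thm:mfc}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$. There is a universal constant $C$ such that two runs of Algorithm \ref{alg}, with at most
\[
B\,\big((2+\beta)/\eta\big)^{C(1+\beta^2)}
\]
evaluations of $G$ in total, produce a number $\widehat\cV$ and an empirical measure $m$ with the following property. With probability at least $3/4$, we have $|\widehat\cV-\cV_\eps|\le\eps\eta$, and the cost of $\theta^m$ in \eqref{mfc} is at most $\cV_\eps+\eps\eta$.
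\end{thm}

The count covers the construction of $m$, not later evaluations of the $d$-dimensional expectations in \eqref{feedback}. The last result shows that both exponents have the right order.

\begin{thm}[Optimality of the exponent]\label{thm:lower}
Let $d\ge1$ and $\beta=K/\eps\ge32$. Consider randomized algorithms that may query $G(\mu)$ and $F'(\mu,\cdot)$ at arbitrary $\mu\in\Pcal$, and that must succeed for every $G$ satisfying Assumption \ref{ass} with $V=0$.
\begin{enumerate}
\item[(a)] For $N\ge N_0(\beta)$, sampling from $\pi_N$ within total variation distance $1/4$ takes at least $N^{\beta^2/1200}$ queries in the worst case. So does estimating $v^N_\eps$ within $\eps$ with probability $3/4$.
\item[(b)] For $0<\eta\le\eta_0(\beta)$, estimating $\cV_\eps$ within $\eps\eta$ with probability $3/4$ takes at least $\eta^{-\beta^2/1200}$ queries in the worst case.
\end{enumerate}
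\end{thm}

All three theorems concern fixed regularization and a common starting point. We do not claim a cost polynomial in $1/\eps$.

\subsection{Literature, contributions, and organization of the paper}

\paragraph{Literature.}
Weight collapse and its treatment by localization are well known in filtering \cite{Snyder,RvH}. For interactions that are convex along mixtures, $\pi_N$ can be sampled by Langevin dynamics under one-particle functional inequalities, at rates uniform in $N$; see \cite{CRW,Wang}. Without convexity, local dynamics can take exponential time, as for the Curie--Weiss model \cite{LLP}. Tempering can also take exponential time, as for the mean-field Potts model \cite{BR}. Koehler, Lee and Risteski \cite{KLR} overcome such barriers for Ising models with few large eigenvalues. Their spins need not be exchangeable, but their method uses the spectral decomposition of an explicit interaction matrix.

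Algorithm \ref{alg} is a standard particle filter \cite{DelMoral}, applied to the sequence $\pi_1,\dots,\pi_N$. Growing a system one site at a time with resampling is an old idea \cite{AV,Grassberger}. The closest earlier result is due to Paulin, Jasra and Thiery \cite{PJT}. Their ``interpolation to independence'' brings the spins into the interaction one after another. Combining it with Markov chain moves, they prove polynomial cost for the mean-field Potts model, and they suggest that the method applies more widely. Their proof relies on the modes of that model and on mixing within each mode.

One of our ingredients compares $v^n_\eps$ with $n\cV_\eps$. Such estimates have been studied extensively in mean-field control \cite{DDJ,Munoz}. Logarithmic corrections also appear in Eldan's bound for quadratic Hamiltonians \cite{Eldan}, and bounded corrections at nondegenerate minimizers are classical in Laplace asymptotics \cite{Bolthausen}. We need a version with explicit constants and no spatial regularity, and we prove it directly. The proof combines a cavity step, in the spirit of \cite{ASS}, with the exchange argument used in \cite{BE,Chatterjee}. Discarding a rare event before taking second moments follows the analysis of importance sampling in \cite{CD}.

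\paragraph{Contribution.}
\begin{itemize}
\item We prove that particle-wise weights recover the exact optimal $N$-particle law at polynomial cost for every objective in Assumption \ref{ass}. To our knowledge, this is the first such guarantee for general non-convex mean-field Gibbs measures given by a value oracle.
\item The proof needs no mixing estimate and no description of the phases. It rests on two facts. The partition functions are multiplicative up to a polynomial factor. Splitting any cloud at random barely raises its energy. Together these make the present weight of a partial cloud an adequate guide to its future.
\item We identify the worst-case exponent, up to universal constants, as $(K/\eps)^2$ for $K/\eps\ge32$. This holds both for the particle problem and for the value of the mean-field problem.
\end{itemize}

\paragraph{Organization of the paper.}
Section \ref{sec:particles} proves the two facts above. Section \ref{sec:method} analyzes the algorithm and proves the three theorems. Section \ref{sec:conclusion} discusses the remaining questions. Appendix \ref{app} treats condition \eqref{growth}.

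\section{Finite particle approximation}\label{sec:particles}

\subsection{Preliminary estimates}
Assumption \ref{ass} holds from now on. Adding a constant to $V$ changes neither the errors nor the constants in the theorems. We may therefore assume that $\nu:=e^{-V/\eps}\gamma$ is a probability measure. Put
\[
\Phi=F/\eps,\qquad g_\mu=F'(\mu,\cdot)/\eps,\qquad \cE(\mu)=\Phi(\mu)+\cH(\mu|\nu),\qquad f=\inf\cE .
\]
Then $\mathcal J_\eps=\eps\cE$, $\cV_\eps=\eps f$, $B=\sup d\nu/d\gamma$, and $\pi_n=Z_n^{-1}e^{-n\Phi(\mu^n_\by)}\nu^{\otimes n}$.

Since $|\langle h,\mu'-\mu\rangle|\le\osc h\cdot\tv{\mu'-\mu}$, we have
\begin{equation}\label{taylor}
\big|\Phi(\mu')-\Phi(\mu)-\langle g_\mu,\mu'-\mu\rangle\big|\le\frac\beta2\,\tv{\mu'-\mu}^2 .
\end{equation}
For $s\in(0,1]$ and $y,y'\in\bR^d$, the definition of the derivative gives
\begin{equation}\label{diff}
\frac{\Phi((1-s)m+s\delta_y)-\Phi((1-s)m+s\delta_{y'})}{s}=\int_0^1\big(g_{m_u}(y)-g_{m_u}(y')\big)\,du,
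\end{equation}
where $m_u=(1-s)m+s(u\delta_y+(1-u)\delta_{y'})$. In particular, $n\Phi(\mu^n_\by)$ has oscillation at most $\beta$ in each coordinate of $\by$.

We use two further standard facts. If $\mu'\propto e^h\mu$, then
\begin{equation}\label{tilt}
\tv{\mu'-\mu}\le\tfrac14\osc h .
\end{equation}
Indeed, along $\mu_s\propto e^{sh}\mu$ the derivative of $\mu_s(A)$ is $\mathrm{Cov}_{\mu_s}(1_A,h)$, which is at most $\frac14\osc h$ in absolute value. Next, martingale differences $\xi_j$ satisfy
\begin{equation}\label{rio}
\Big\|\sum_j\xi_j\Big\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2,\qquad p\ge2,
\end{equation}
where $\|\cdot\|_p$ is the $L^p$ norm; see \cite{Rio}.

\begin{lem}\label{lem:mart}
Let $M_0,\dots,M_l$ be a martingale with values in $\Pcal$ and with $M_0$ deterministic. Suppose that $\tv{M_j-M_{j-1}}\le a_j$ for constants satisfying $\sum_ja_j^2\le v$, where $0<v\le1$. Then
\begin{equation}\label{expansion}
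\Big|\Phi(M_l)-\Phi(M_0)-\sum_{j=1}^l\langle g_{M_{j-1}},M_j-M_{j-1}\rangle\Big|\le\frac{\beta v}2 .
\end{equation}
Moreover, for all $y,y'\in\bR^d$ and $p\ge2$, the function $\psi(m)=g_m(y)-g_m(y')$ satisfies
\begin{equation}\label{gradconc}
\|\psi(M_l)-\psi(M_0)\|_p\le4\beta\sqrt{pv}.
\end{equation}
\end{lem}

\begin{proof}
Summing \eqref{taylor} gives \eqref{expansion}.

The function $\psi$ is only Lipschitz, so we regularize it. Let $\psi_s(m)$ be the left-hand side of \eqref{diff}. Then $|\psi_s-\psi|\le\beta s$. The linear derivative of $\psi_s$ is
\[
\frac{1-s}s\big(g_{(1-s)m+s\delta_y}-g_{(1-s)m+s\delta_{y'}}\big).
\]
It has oscillation at most $\beta$, and it is $(2\beta/s)$-Lipschitz in the sense of Assumption \ref{ass}.

Expand $\psi_s(M_l)-\psi_s(M_0)$ as in \eqref{expansion}. We obtain martingale differences bounded by $\beta a_j$ and a remainder bounded by $\beta v/s$. By \eqref{rio},
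\[
\|\psi(M_l)-\psi(M_0)\|_p\le2\beta s+\beta\sqrt{pv}+\beta v/s .
\]
Take $s=\sqrt v$.
\end{proof}

We will apply the lemma to independent points $Y_i\sim\mu$, with
\begin{equation}\label{iid}
M_j=\frac1n\sum_{i\le j}\delta_{Y_i}+\frac{n-j}n\,\mu,\qquad 0\le j\le n,\qquad v=\frac1n .
\end{equation}
In this case \eqref{expansion} gives
\begin{equation}\label{bias}
|\E\,\Phi(\mu^n_\bY)-\Phi(\mu)|\le\frac\beta{2n}.
\end{equation}

\subsection{Adding one particle}
For $n\ge1$ and an empirical measure $m$ of $n$ points, define
\[
c_m(y)=(n+1)\Phi\Big(\frac{nm+\delta_y}{n+1}\Big)-n\Phi(m),\qquad \zeta_m=\int e^{-c_m}d\nu,\qquad \sT m=\frac{e^{-c_m}}{\zeta_m}\,\nu .
\]
Under $\pi_{n+1}$, the measure $\sT m$ is the law of the last particle given that the others have empirical measure $m$. It is proportional to $e^{-\mathcal G_{n+1}(\cdot;m)/\eps}\gamma$. Thus \eqref{feedback} is its F\"ollmer drift, and the cost of $\theta^m$ in \eqref{mfc} is $\eps\,\cE(\sT m)$. Set
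\[
\kappa=\frac{5\beta}4+\frac{\beta^2}{16},\qquad \ell_n=\ln Z_n+nf .
\]

\begin{prop}\label{prop:cavity}
Let $n\ge1$, let $\bY\sim\pi_{n+1}$, and let $m$ be the empirical measure of $Y_1,\dots,Y_n$. Then
\begin{equation}\label{cavity}
\ell_{n+1}-\ell_n+\E\big[\cE(\sT m)-f\big]\le\frac\kappa n .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1.} The law of $(Y_1,\dots,Y_n)$ has density $\zeta_mZ_n/Z_{n+1}$ with respect to $\pi_n$. Its relative entropy is nonnegative, so
\[
\ln(Z_{n+1}/Z_n)\le\E\ln\zeta_m .
\]
We have $-\ln\zeta_m=\langle c_m,\sT m\rangle+\cH(\sT m|\nu)$. By \eqref{taylor},
\[
c_m(y)\ge\Phi(m)+\langle g_m,\delta_y-m\rangle-\frac\beta{2n}.
\]
Introduce $h_m=\int_0^1(g_{m+s(\sT m-m)}-g_m)\,ds$, so that
\[
\Phi(\sT m)=\Phi(m)+\langle g_m+h_m,\sT m-m\rangle .
\]
Combining these relations gives
\begin{equation}\label{step1}
\ln\frac{Z_{n+1}}{Z_n}+\E\,\cE(\sT m)\le\frac\beta{2n}+\E\langle h_m,\sT m-m\rangle .
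\end{equation}

\textbf{Step 2.} The conditional law of $Y_{n+1}$ is $\sT m$, and $\pi_{n+1}$ is exchangeable. Therefore
\[
\E\langle h_m,\sT m-m\rangle=\E\big[h_m(Y_{n+1})-h_m(Y_1)\big].
\]
Let $m'$ be the empirical measure of $Y_2,\dots,Y_{n+1}$. Exchanging $Y_1$ and $Y_{n+1}$ shows that the same expectation equals $\E[h_{m'}(Y_1)-h_{m'}(Y_{n+1})]$. Averaging the two expressions yields
\[
\E\langle h_m,\sT m-m\rangle\le\tfrac12\,\E\,\osc(h_m-h_{m'}).
\]

Now $\tv{m-m'}\le1/n$. Formula \eqref{diff} with $s=1/(n+1)$ gives $\osc(c_m-c_{m'})\le\beta/n$. Hence $\tv{\sT m-\sT m'}\le\beta/(4n)$ by \eqref{tilt}. It follows that
\[
\osc(h_m-h_{m'})\le\beta\int_0^1\Big(\frac{1-s}n+\frac{s\beta}{4n}\Big)ds+\frac\beta n=\frac{3\beta}{2n}+\frac{\beta^2}{8n}.
\]
Substituting in \eqref{step1} proves \eqref{cavity}.
\end{proof}

\begin{cor}\label{cor:free}
We have $\ell_1\le\beta/2$ and, for every $n\ge1$,
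\begin{equation}\label{free}
-\frac\beta2\le\ell_n\le\frac\beta2+\kappa\ln(en).
\end{equation}
\end{cor}

\begin{proof}
Test the Gibbs variational principle with $\mu^{\otimes n}$ and use \eqref{bias}. This gives $-\ln Z_n\le n\cE(\mu)+\beta/2$ for every $\mu$, which is the lower bound.

By \eqref{bias} with $n=1$,
\[
-\ln Z_1=\int\Phi(\delta_y)\,\pi_1(dy)+\cH(\pi_1|\nu)\ge\cE(\pi_1)-\frac\beta2\ge f-\frac\beta2 .
\]
Thus $\ell_1\le\beta/2$. Since $\cE\ge f$, summing \eqref{cavity} gives the upper bound.
\end{proof}

\begin{prop}\label{prop:nondeg}
Under the hypothesis of Theorem \ref{thm:main}(b), $\sup_n\ell_n<\infty$.
\end{prop}

The proof is in Appendix \ref{app}. The sequence $\ell_n$ is also bounded under the master equation assumption of \cite{Qiu}, by \cite[Theorem 3.3]{Qiu}.

\begin{rmk}[Collapse of global weights]\label{rmk:collapse}
Suppose that $V$ is bounded and that the zero control is not optimal, so that $a:=G(\gamma)-\cV_\eps>0$. Let
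\[
\mathcal B_N=\{\by:\ G(\mu^N_\by)\le G(\gamma)-a/2\}.
\]
By \eqref{bias} and the bounded differences inequality, $\gamma^{\otimes N}(\mathcal B_N)\le e^{-cN}$ for some $c>0$ and all large $N$. By \eqref{free}, $\pi_N(\mathcal B_N^c)\le e^{\beta/2-Na/(2\eps)}$. So, with probability tending to one, a sample of $e^{o(N)}$ uncontrolled clouds misses a set that carries almost all of $\pi_N$.
\end{rmk}

\subsection{Splitting a cloud}
For $\by\in(\bR^d)^N$ and $0\le n\le N$, let
\[
\Delta_n(\by)=U_n(y_1,\dots,y_n)+U_{N-n}(y_{n+1},\dots,y_N)-U_N(\by).
\]
This is the change in energy when the cloud is cut into two independent systems. The potential $V$ cancels from it. It can be of order $N$ for an unfavorable ordering of the particles, but such orderings are rare.

\begin{prop}\label{prop:split}
For $p\ge2$, let $\cA_p=\{\by:\ \max_n\Delta_n(\by)\le48\beta p\}$. Every exchangeable probability measure $\pi$ on $(\bR^d)^N$ satisfies
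\[
\pi(\cA_p^c)\le2\log_2(2N)\,e^{-p}.
\]
\end{prop}

\begin{proof}
It suffices to fix $\by$ and consider $Y_i=y_{\sigma(i)}$ for a uniform random permutation $\sigma$. Let $\mu=\mu^N_\by$, and let $m_n$ and $m_n'$ be the empirical measures of the first and last $n$ points of $\bY$. Put
\[
D(m)=\Phi(m)-\Phi(\mu)-\langle g_\mu,m-\mu\rangle .
\]
Since $nm_n+(N-n)m'_{N-n}=N\mu$, we have
\begin{equation}\label{twoD}
\Delta_n(\bY)=nD(m_n)+(N-n)D(m'_{N-n}),\qquad 0<n<N .
\end{equation}
Also $\Delta_0=\Delta_N=0$.

\textbf{Step 1.} Reveal $\sigma(N),\sigma(N-1),\dots$ in turn. Then $m_N=\mu,m_{N-1},\dots,m_1$ is a martingale, and
\[
m_{j-1}-m_j=\frac1j(m_{j-1}-\delta_{Y_j}),\qquad \tv{m_{j-1}-m_j}\le\frac1j .
\]
Lemma \ref{lem:mart} applies up to $m_n$, with $v=1/n$. Put $u_j=g_{m_j}-g_\mu$. By \eqref{expansion},
\begin{equation}\label{Rn}
|D(m_n)-R_n|\le\frac\beta{2n},\qquad R_n=\sum_{j=n+1}^N\xi_j,
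\end{equation}
where the martingale differences are
\[
\xi_j=\langle u_j,m_{j-1}-m_j\rangle=\frac1{j(j-1)}\sum_{i<j}\big(u_j(Y_i)-u_j(Y_j)\big).
\]

\textbf{Step 2.} The function $u_j$ is symmetric in $Y_1,\dots,Y_j$. Hence
\[
\|\xi_j\|_p\le j^{-1}\|u_j(Y_1)-u_j(Y_2)\|_p .
\]
Condition on $\sigma(1)=i$ and $\sigma(2)=i'$. The labels of $m_j$ then consist of $i$, $i'$ and a uniform set of $j-2$ other labels.

This set can be generated as follows. Draw a uniform $j$-subset $A$ of $\{1,\dots,N\}$, and keep $j-2$ uniformly chosen elements of $A\setminus\{i,i'\}$. The resulting empirical measure is within $2/j$, in total variation, of the empirical measure of $(y_a)_{a\in A}$. The latter has the unconditional law of $m_j$. Applying \eqref{gradconc} at the fixed points $y_i,y_{i'}$, we obtain
\[
\|u_j(Y_1)-u_j(Y_2)\|_p\le4\beta\sqrt{p/j}+2\beta/j\le6\beta\sqrt{p/j}.
\]
By \eqref{rio} and $\sum_{j>n}j^{-3}\le1/(2n^2)$, it follows that
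\[
\|R_n\|_p\le3\sqrt2\,\beta p/n .
\]

\textbf{Step 3.} For $1\le a\le N$, Doob's maximal inequality gives
\[
\bP\Big(\max_{n\ge a}|R_n|>3\sqrt2\,e\,\beta p/a\Big)\le e^{-p}.
\]
Outside this event, \eqref{Rn} shows that
\[
n|D(m_n)|\le6\sqrt2\,e\,\beta p+\beta/2\le24\beta p\qquad\text{for }a\le n<2a,\ n\le N .
\]
Take a union bound over $a=1,2,4,\dots$, which gives at most $\log_2(2N)$ values. The sequence $(m_n')$ has the same law as $(m_n)$, so \eqref{twoD} finishes the proof.
\end{proof}

\section{The sequential particle-wise method}\label{sec:method}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $Z_nZ_{N-n}/Z_N=\exp(\ell_n+\ell_{N-n}-\ell_N)$ and $\ell_0=0$. Thus (a) follows from Corollary \ref{cor:free}, and (b) follows from that corollary and Proposition \ref{prop:nondeg}. It remains to prove the error bounds.

Choose $p$ so that $e^p=4\log_2(2N)/\delta$. Then $p>2$. By Proposition \ref{prop:split}, the set $\cA=\cA_p$ satisfies $\pi_N(\cA^c)\le\delta/2$. Put
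\[
M=e^{49\beta p}B\,\Gamma_N,
\]
so that \eqref{S} reads $S\ge8NM/\delta^2$.

\textbf{Step 1. A pointwise bound on future weights.} For $0\le n\le N$, define
\[
\varphi_n(y_1,\dots,y_n)=\int e^{U_n(y_1,\dots,y_n)-U_N(\by)}\,1_\cA(\by)\,\gamma(dy_{n+1})\cdots\gamma(dy_N).
\]
Then $\varphi_N=1_\cA$, $\varphi_0=Z_N\pi_N(\cA)$, and $\varphi_{n-1}=\int w_n\varphi_n\,\gamma(dy_n)$, with $w_n$ as in \eqref{weight}. We claim that
\begin{equation}\label{lookahead}
w_n\varphi_n\le M\,\frac{Z_N}{Z_{n-1}}\qquad\text{everywhere, for }1\le n\le N .
\end{equation}
Let $l=N-n+1$. On $\cA$, the bound on $\Delta_{n-1}$ gives
\[
U_{n-1}(y_1,\dots,y_{n-1})-U_N(\by)\le48\beta p-U_l(y_n,\dots,y_N).
\]
The interaction part of $U_l$ has oscillation at most $\beta$ in $y_n$. Hence
\[
e^{-U_l(y_n,y_{n+1},\dots,y_N)}\le Be^\beta\int e^{-U_l(y,y_{n+1},\dots,y_N)}\gamma(dy).
\]
Integrating over $y_{n+1},\dots,y_N$ gives $w_n\varphi_n\le e^{48\beta p+\beta}BZ_l$. Since $Z_l\le\Gamma_NZ_N/Z_{n-1}$, the claim follows.

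\textbf{Step 2. A stopped martingale.} Let $\mathcal F_n$ be generated by the first $n$ stages of the algorithm. For a bounded Borel function $\varphi$, set
\[
\widehat\Pi_n(\varphi)=\widehat Z_{n-1}\,\frac1S\sum_{j=1}^Sw_n^j\,\varphi(\bY_n^j),\qquad n\ge1,
\]
and let $\widehat\Pi_0$ be the identity on constants. Given $\mathcal F_{n-1}$, the clouds $\bY_n^j$ are independent and identically distributed. Their construction gives
\[
\E\big[\widehat\Pi_n(\varphi)\mid\mathcal F_{n-1}\big]=\widehat\Pi_{n-1}\Big(\int w_n\varphi\,\gamma(dy_n)\Big).
\]
Iterating, we obtain the usual unbiasedness identities
\begin{equation}\label{unbiased}
\E\,\widehat\Pi_n(\varphi)=Z_n\langle\varphi,\pi_n\rangle,\qquad \E\,\widehat Z_n=Z_n .
\end{equation}

The process $\Xi_n=\widehat\Pi_n(\varphi_n)$ is a nonnegative martingale, and
\[
(1-\delta/2)Z_N\le\Xi_0\le Z_N,\qquad \Xi_N\le\widehat Z_N .
\]
By conditional independence and \eqref{lookahead},
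\[
\mathrm{Var}(\Xi_n\mid\mathcal F_{n-1})\le\frac{\widehat Z_{n-1}^2}S\,\E\big[(w_n\varphi_n)^2(\bY_n^1)\mid\mathcal F_{n-1}\big]\le\frac{MZ_N}S\,\frac{\widehat Z_{n-1}}{Z_{n-1}}\,\Xi_{n-1}.
\]
Let $\tau$ be the first $n$ with $\Xi_n>2Z_N$, and set $\tau=\infty$ if there is none. On $\{\tau\ge n\}$ we have $\Xi_{n-1}\le2Z_N$. Hence \eqref{unbiased} gives
\begin{equation}\label{stopped}
\E(\Xi_{N\wedge\tau}-\Xi_0)^2\le\frac{2MN}S\,Z_N^2\le\frac{\delta^2}4\,Z_N^2 .
\end{equation}
Only the first moment of $\widehat Z_{n-1}$ enters here. We never need its variance.

\textbf{Step 3. Conclusion.} We have $(\Xi_0-\Xi_N)_+\le|\Xi_{N\wedge\tau}-\Xi_0|$. This is immediate if $\tau>N$. If $\tau\le N$, the left side is at most $Z_N$ and the right side is at least $Z_N$. By \eqref{stopped},
\[
\E\Big(1-\frac{\widehat Z_N}{Z_N}\Big)_+\le\frac\delta2+\frac{\E(\Xi_0-\Xi_N)_+}{Z_N}\le\delta .
\]
Since $\E\widehat Z_N=Z_N$, we also have $\E(\widehat Z_N/Z_N-1)_+\le\delta$. This proves the bound on $\widehat Z_N$.

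For a Borel set $A$, the conditional probability that $\bY\in A$ is $\widehat\Pi_N(1_A)/\widehat Z_N\in[0,1]$. Using \eqref{unbiased} once more,
\[
\pi_N(A)-\bP(\bY\in A)=\E\Big[\frac{\widehat\Pi_N(1_A)}{\widehat Z_N}\Big(\frac{\widehat Z_N}{Z_N}-1\Big)\Big]\le\delta .
\]
Taking the supremum over $A$ proves the total variation bound. Attaching Brownian bridges to both laws does not increase their distance.
\end{proof}

\begin{rmk}
The estimates for $\bY$ and $\widehat Z_N$ use no geometry of $\bR^d$ and no property of Gaussian measures. They hold with $\gamma$ replaced by any probability measure on a Polish space from which one can sample, and with Assumption \ref{ass} imposed on all probability measures on that space. Hilbert spaces, as in \cite{CheungQiu}, are included. Taking $\gamma$ to be Wiener measure on path space includes running mean-field costs.
\end{rmk}

\subsection{Approximation of the mean-field control problem}

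\begin{proof}[Proof of Theorem \ref{thm:mfc}]
Set $a_N=1+\beta+\kappa\ln(eN)$, and let $N\ge2$ be the least integer with $8a_N\le\eta(N-1)$. Then $N\le((2+\beta)/\eta)^{C_0}$ for a universal $C_0$.

Take $\delta=1/64$. Let $S$ be the least integer satisfying \eqref{S} with $\Gamma_N$ replaced by its bound in Theorem \ref{thm:main}(a). This $S$ is valid for every particle number between $2$ and $N$, and $2NS$ is bounded as asserted.

In the first run, use $N$ particles and set $\widehat\cV=-\eps N^{-1}\ln\widehat Z_N$. With probability at least $1-4\delta$, we have $|\widehat Z_N/Z_N-1|\le1/2$. On this event, \eqref{free} gives
\[
|\widehat\cV-\cV_\eps|\le\frac\eps N\big(\ln2+|\ell_N|\big)\le\frac{\eps a_N}N\le\eps\eta .
\]

For the second run, choose $n$ uniformly from $\{1,\dots,N-1\}$ and use $n+1$ particles. Let $m$ be the empirical measure of the first $n$ output points. Suppose first that the output had exactly the law $\pi_{n+1}$. Summing \eqref{cavity} and applying Corollary \ref{cor:free} would give
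\[
\E\big[\cE(\sT m)-f\big]\le\frac{\ell_1-\ell_N+\kappa\ln(eN)}{N-1}\le\frac{a_N}{N-1}\le\frac\eta8 .
\]
By Markov's inequality and Theorem \ref{thm:main}, the actual output therefore satisfies $\cE(\sT m)\le f+\eta$ with probability at least $1-1/8-\delta$.

The cost of $\theta^m$ is $\eps\,\cE(\sT m)$, and the total failure probability is at most $5\delta+1/8<1/4$.
\end{proof}

\begin{rmk}
Suppose also that $G$ is H\"older continuous in the $2$-Wasserstein distance and has a minimizer. By \cite[Theorem 3.5]{Qiu}, the terminal law $\sT m$ on the event of Theorem \ref{thm:mfc} satisfies
\[
G(\sT m)\le\min G+C\eps\ln(1/\eps)+\eps\eta,\qquad 0<\eps<e^{-1},
\]
with the constant $C$ of that theorem. This connects Theorem \ref{thm:mfc} with the original problem \eqref{opt}.
\end{rmk}

\subsection{A matching lower bound}
We construct an interaction that cancels the entropy on a set of dimension comparable to $\beta^2$. We then hide a small well in that set.

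\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1. A flat set of minimizers.} Let $k$ be the power of two with $\beta^2/128<k\le\beta^2/64$. Then $k\ge16$. Partition $\bR^d$ into Borel sets $A_1,\dots,A_k$ of $\gamma$-measure $1/k$, and put
\[
z(\mu)=\big(\mu(A_j)-1/k\big)_{j\le k},\qquad \mathsf H(z)=\sum_{j=1}^k\Big[\Big(\frac1k+z_j\Big)\ln(1+kz_j)-z_j\Big].
\]
We have $\cH(\mu|\gamma)\ge\mathsf H(z(\mu))\ge0$. The first inequality is an equality when $d\mu/d\gamma$ is constant on each cell. Near zero, $\mathsf H$ is smooth and $\mathsf H(z)=\frac k2|z|^2+O(|z|^3)$.

Let $O$ be the normalized Sylvester--Hadamard matrix of order $k$. It is symmetric and orthogonal, has trace zero, and has entries $\pm k^{-1/2}$. Thus
\[
P(z)=\frac k2\,z^\top(I+O)z
\]
is nonnegative and vanishes on a subspace of dimension $k/2$.

Fix a smooth function $\chi:\bR\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For a small $\vartheta>0$, define
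\[
\omega(z)=\chi(\vartheta\ln|z|),\qquad \phi=\omega\,(P-\mathsf H),
\]
with $\omega(0)=1$ and $\phi=0$ for $|z|\ge e^{-1/\vartheta}$. We have $|\nabla\omega|\le C\vartheta/|z|$ and $|\nabla^2\omega|\le C\vartheta/|z|^2$. Also $P-\mathsf H=\frac k2z^\top Oz+O(|z|^3)$. Hence
\[
\big|\partial_{ij}\phi-\omega\,kO_{ij}\big|\le C_k\big(\vartheta+e^{-1/\vartheta}\big).
\]
Choose $\vartheta$, depending only on $k$, so that the right side is at most $1$ and $e^{-1/\vartheta}\le1/(2k)$. Then $|\partial_{ij}\phi|\le\sqrt k+1$, and
\begin{equation}\label{flat}
\phi+\mathsf H=\omega P+(1-\omega)\mathsf H\ge0 .
\end{equation}
Let $r=\frac12e^{-2/\vartheta}$. The function $\phi+\mathsf H$ vanishes on
\[
\mathcal Z=\Big\{z:\ (I+O)z=0,\ \sum_jz_j=0,\ |z|\le r\Big\},
\]
which is a ball of dimension at least $k/2-1$.

\textbf{Step 2. Hidden wells.} Fix a smooth $b\ge0$, compactly supported in the open unit ball of $\bR^k$. We choose it so that $|\partial_{ij}b|\le1$ and $b\ge b_0>0$ on the ball of radius $1/2$.

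For $0<\rho\le r$, choose $L\ge c_k\rho^{-(k/2-1)}$ points $a\in\mathcal Z$ whose open balls $\mathsf B_a$ of radius $\rho$ are disjoint. Define
\[
\phi_a(z)=\phi(z)-\rho^2b\Big(\frac{z-a}\rho\Big),\qquad G_\star(\mu)=\eps\phi(z(\mu)),\qquad G_a(\mu)=\eps\phi_a(z(\mu)).
\]
All second partial derivatives of $\phi$ and $\phi_a$ are bounded by $2\sqrt k$. The linear derivative of $G_a$ equals $\eps\,\partial_j\phi_a(z(\mu))$ on $A_j$. Since $\sum_j|z_j(\mu)-z_j(\mu')|\le2\tv{\mu-\mu'}$, its Lipschitz constant in Assumption \ref{ass} is at most $8\eps\sqrt k\le K$. It vanishes when $\mu$ is a Dirac mass, so its oscillation is also at most $K$. The same holds for $G_\star$. All these objectives therefore belong to the class.

Run an algorithm with at most $Q$ queries on $G_\star$. Each query touches at most one ball, in the sense that $z(\mu)\in\mathsf B_a$. By averaging, some ball $\mathsf B_a$ is touched with probability at most $Q/L$. Until it is touched, the runs on $G_\star$ and $G_a$ agree. Consequently, distinguishing $G_\star$ from every $G_a$ with probability $3/4$ requires $Q\ge L/2$. If we count an output cloud as one more query, then outputting a cloud in $\mathsf B_a$ with probability $1/2$ on every $G_a$ requires $Q+1\ge L/2$.

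\textbf{Step 3. The particle problem.} Take $\rho=N^{-1/4}$. We use the method of types \cite[Chapter 11]{CT}. There are at most $(N+1)^k$ possible values of $z(\mu^N_\by)$. Under $\gamma^{\otimes N}$, each value $z$ has probability between $(N+1)^{-k}e^{-N\mathsf H(z)}$ and $e^{-N\mathsf H(z)}$.

By \eqref{flat}, the partition function of $G_\star$ is at most $(N+1)^k$. The contribution of the complement of $\mathsf B_a$ to the partition function of $G_a$ has the same bound.

Some type $z$ lies within $\sqrt k/N$ of $a$. For large $N$ it satisfies $\omega(z)=1$, $P(z)\le k^2/N^2$, and $|z-a|\le\rho/2$. Its contribution to the partition function of $G_a$ is therefore at least
\[
(N+1)^{-k}\exp\big(b_0\sqrt N-1\big).
\]
It follows that, for large $N$, the Gibbs measure of $G_a$ gives $\mathsf B_a$ probability at least $3/4$. Also, the values $v^N_\eps$ of $G_\star$ and $G_a$ differ by more than $2\eps$.

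By Step 2, either task in (a) requires
\[
Q+1\ge\frac{c_k}2\,N^{(k-2)/8}.
\]
Since $(k-2)/8\ge7k/64>\beta^2/1200$, this proves (a).

\textbf{Step 4. The mean-field problem.} Take $\rho=(3\eta/b_0)^{1/2}$. By \eqref{J} and \eqref{flat}, the value $\cV_\eps$ is zero for $G_\star$ and at most $-3\eps\eta$ for $G_a$. Step 2 gives $Q\ge c_k'\eta^{-(k-2)/4}$, which proves (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For particles with a common starting point and objectives satisfying Assumption \ref{ass}, the exponential cost of global weights is avoidable. At fixed regularization, adding particles one at a time reproduces the optimal controlled law at polynomial cost, whatever the phase structure. For $K/\eps\ge32$, the worst-case exponent is of order $(K/\eps)^2$. For a fixed objective satisfying \eqref{growth}, the exponent is $2+o(1)$.

Several questions remain. Our proof uses exchangeability, so it does not cover distinct starting points or the evaluation of the $N$-particle feedback at an arbitrary configuration. Singular interactions are also excluded. The hard instances in Theorem \ref{thm:lower} use the absence of spatial regularity, and uniformly smooth objectives in a fixed dimension may admit smaller exponents. The numerical constants have not been optimized, and we report no experiments.

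\appendix
\section{Proof of Proposition \ref{prop:nondeg}}\label{app}

\begin{proof}
\textbf{Step 1. An exponential moment.} Fix $\mu\in\Pcal$, and put
\[
D(m)=\Phi(m)-\Phi(\mu)-\langle g_\mu,m-\mu\rangle .
\]
Let $\bY\sim\mu^{\otimes n}$, and use the martingale \eqref{iid}. By \eqref{expansion}, $D(\mu^n_\bY)$ is within $\beta/(2n)$ of $\sum_j\xi_j$, where
\[
\xi_j=\frac1n\langle g_{M_{j-1}}-g_\mu,\delta_{Y_j}-\mu\rangle .
\]
The point $Y_j$ is independent of $M_{j-1}$. Thus \eqref{gradconc} and Minkowski's inequality give $\|\xi_j\|_p\le4\beta\sqrt p\,n^{-3/2}$. By \eqref{rio}, $\|nD(\mu^n_\bY)\|_p\le5\beta p$ for all $p\ge2$. Hence, for a universal $C_1$,
\begin{equation}\label{expmoment}
\E\exp\Big(\frac{n|D(\mu^n_\bY)|}{C_1\beta}\Big)\le2 .
\end{equation}

\textbf{Step 2. One minimizer.} Suppose that $q=1$, and take $\mu=\mu_1$ in Step 1. Perturb $\mu$ along mixtures and use the convexity of entropy. This shows that $\mu$ minimizes $\langle g_\mu,\cdot\rangle+\cH(\cdot|\nu)$, so $\mu\propto e^{-g_\mu}\nu$. Consequently,
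\[
\cE(m)-f=D(m)+\cH(m|\mu),\qquad \pi_n=e^{-nD(\mu^n_\by)-\ell_n}\,\mu^{\otimes n}.
\]
The first identity, together with \eqref{taylor} and \eqref{growth}, gives
\begin{equation}\label{entgrowth}
\cH(m|\mu)\le\Big(1+\frac\beta{2\lambda}\Big)\big(\cE(m)-f\big).
\end{equation}
The second identity, the entropy inequality and \eqref{expmoment} give
\begin{equation}\label{ellH}
\ell_n\le\int n|D(\mu^n_\by)|\,\pi_n(d\by)\le C_1\beta\big(\ln2+\cH(\pi_n|\mu^{\otimes n})\big).
\end{equation}

Suppose that $\ell_{n+1}\ge\ell_n$ for some $n\ge1$. Then \eqref{cavity} gives $\E[\cE(\sT m)-f]\le\kappa/n$. Tensorization of entropy for the product measure $\mu^{\otimes(n+1)}$, exchangeability and \eqref{entgrowth} yield
\[
\cH(\pi_{n+1}|\mu^{\otimes(n+1)})\le(n+1)\,\E\,\cH(\sT m|\mu)\le2\kappa\Big(1+\frac\beta{2\lambda}\Big).
\]
By \eqref{ellH}, $\ell_{n+1}$ is then at most a constant $C_2(\beta,\lambda)$. Thus $\ell_{n+1}\le\max\{\ell_n,C_2\}$ for every $n\ge1$, and the sequence is bounded from above.

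\textbf{Step 3. Several minimizers.} Choose finitely many Borel sets whose vector of masses $z(m)$ takes distinct values at $\mu_1,\dots,\mu_q$. Let $b_1,\dots,b_q$ be smooth functions with values in $[0,1]$ and disjoint compact supports, with $b_i=1$ near $z(\mu_i)$. There is then $r>0$ such that $b_i(z(m))=1$ whenever $\tv{m-\mu_i}\le r$. Define
\[
\Phi_j(m)=\Phi(m)+\sum_{i\ne j}b_i(z(m)).
\]
Each $\eps\Phi_j$ satisfies the conditions on $F$ in Assumption \ref{ass}, with a larger constant. The functional $\Phi_j+\cH(\cdot|\nu)$ has minimum $f$ at $\mu_j$. Considering the minimizer nearest to $m$, we find
\[
\Phi_j(m)+\cH(m|\nu)-f\ge\min\{1,\lambda,\lambda r^2\}\,\tv{m-\mu_j}^2 .
\]
Step 2 therefore applies to every $\Phi_j$.

At each $m$, at most one of the numbers $b_i(z(m))$ is nonzero, so $\Phi=\min_j\Phi_j$. Hence $Z_n$ is at most the sum of the partition functions of $\Phi_1,\dots,\Phi_q$. Each of these is $O(e^{-nf})$, which completes the proof.
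\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 2003.

\bibitem{AV} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. \emph{Proc. FOCS}, 1994.

\bibitem{BR} N. Bhatnagar and D. Randall. Torpid mixing of simulated tempering on the Potts model. \emph{Proc. SODA}, 2004.

\bibitem{Bolthausen} E. Bolthausen. Laplace approximations for sums of independent random vectors. \emph{Probab. Theory Related Fields} 72, 1986.

\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.

\bibitem{Chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.

\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

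\bibitem{CRW} F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

\bibitem{CheungQiu} H. Cheung and J. Qiu. SCMO: Stochastic control for optimization over probability measures on infinite-dimensional spaces. arXiv:2609.14548.

\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{DDJ} S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.

\bibitem{DelMoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.

\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, Springer, 1985.

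\bibitem{Grassberger} P. Grassberger. Pruned-enriched Rosenbluth method: Simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Phys. Rev. E} 56, 1997.

\bibitem{KLR} F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{Proc. COLT}, 2022.

\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.

\bibitem{LLP} D. A. Levin, M. J. Luczak and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} 146, 2010.

\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.

\bibitem{PJT} D. Paulin, A. Jasra and A. Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. \emph{Bernoulli} 25, 2019.

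\bibitem{Qiu} J. Qiu. Stochastic control methods for optimization. arXiv:2601.01248, revised April 2026.

\bibitem{RvH} P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.

\bibitem{Snyder} C. Snyder, T. Bengtsson, P. Bickel and J. Anderson. Obstacles to high-dimensional particle filtering. \emph{Mon. Weather Rev.} 136, 2008.

\bibitem{Wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.

\end{thebibliography}
}

\end{document}
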